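# A Short Proof of the Uniform Convergence Rate of the Truncated SNP Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the uniform convergence rate stated by Kim (2006) for the semi-nonparametric (SNP) density estimator on a compact interval. Suppose that the true density has the SNP form, with the squared factor $s\ge2$ times continuously differentiable, and that the series length satisfies $K\to\infty$ and $K^3/n\to0$. For i.i.d. data, the uniform error is then $O_p(K^{3/2}n^{-1/2})+O(K^{1-s})$. This implies Kim's bound and improves its bias term. The probabilistic part of the proof is one variance calculation.

*Keywords:* SNP Density Estimator, Sieve Maximum Likelihood, Uniform Convergence Rate

*JEL Classification:* C13, C14

## 1 Introduction

The SNP estimator of Gallant and Nychka (1987) maximizes the likelihood over densities built from a squared polynomial and a normal weight. Its rate of convergence was obtained in $L_1$ by Fenton and Gallant (1996) and in the Hellinger metric by Coppejans and Gallant (2002). Kim (2006, Theorem 2.1) gives a uniform rate on a truncated support and applies it to a two-sample test. His argument works with the series coefficients. It introduces a pseudo-true parameter, bounds a Hessian, proves a uniform law of large numbers by covering, and then improves a preliminary rate infinitely many times, in three separate cases.

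Two general theories bear on the problem. The theory of sieve maximum likelihood gives Hellinger rates (Wong and Shen (1995), Birgé and Massart (1998), and recently Kaji (2026)). One could convert these to uniform rates by polynomial inequalities, but the work is then done by the entropy bounds, exponential inequalities and chaining behind the cited theorem. More elementary arguments are available when the log-likelihood is concave on a linear space (Stone (1990), Barron and Sheu (1991), Huang (2001)). These are the closest to our proof in method. They do not apply as stated, because the SNP coefficients lie on a sphere and the log-likelihood is not concave in them.

We work with the likelihood ratio instead of the coefficients. We shrink it toward one until it is bounded, and then bound its logarithm by a quadratic. That quadratic lies in a fixed linear space of dimension $4K-3$, so one variance calculation controls both its linear and its quadratic term. No preliminary consistency result, covering number, exponential inequality or random matrix bound is needed. The only results we quote are Jackson's approximation theorem and the basic properties of Legendre polynomials.

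The individual devices are known. Shrinking an estimator toward its target is the convexity argument of Hjort and Pollard (1993, Lemma 2) and van de Geer (2002, 2007). Mixing a fitted density with the target appears in Birgé and Massart (1993), and Gassiat (2002) bounds likelihood ratios through a related second-order bound on the logarithm. The variance calculation and the polynomial inequality are standard; see Barron and Sheu (1991). Our contribution is to combine these devices through the linear space just described.

Section 2 states and proves the rate. Section 3 records a consequence for the comparison of two densities, and Section 4 concludes. The Appendix proves three short lemmas.

## 2 The SNP Estimator on a Truncated Support

Let $\mathcal X\subset\mathbb R$ be compact, with Lebesgue measure $|\mathcal X|>0$. Unless indicated otherwise, integrals and the supremum norm $\|\cdot\|_\infty$ are taken over $\mathcal X$. Let $\psi=\phi/\int\phi$ be the standard normal density truncated to $\mathcal X$, and let $\Pi_K$ be the space of polynomials of degree less than $K$. The letter $C$ denotes constants that do not depend on $n$, $K$ or the data.

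The first $K$ Hermite functions span $\{p\sqrt\psi:p\in\Pi_K\}$. Let $W^K(x)$ be the vector obtained by orthonormalizing them in $L_2(\mathcal X,dx)$. For a fixed $\epsilon_0\in(0,1)$, the sieve is

$$
\begin{aligned}
\mathcal F_K&=\left\{(\theta'W^K)^2+\epsilon_0\psi:\ \theta'\theta=1-\epsilon_0\right\}\\
&=\left\{(p^2+\epsilon_0)\psi:\ p\in\Pi_K,\ \int p^2\psi=1-\epsilon_0\right\}.
\end{aligned}
$$

Given observations $x_1,\dots,x_n$ and a nonrandom $K=K(n)\to\infty$, the SNP estimator is any measurable choice of

$$
\widehat f\in\operatorname*{argmax}_{f\in\mathcal F_K}\ \frac1n\sum_{i=1}^n\ln f(x_i).
$$

This is the estimator in Kim's equation (6). The maximum exists because the criterion is continuous on a sphere.

Kim's rate is expressed through

$$
\zeta(K)=\sup_{x\in\mathcal X}\left(W^K(x)'W^K(x)\right)^{1/2}
=\sup_{0\ne p\in\Pi_K}\frac{\|p\sqrt\psi\|_\infty}{\left(\int p^2\psi\right)^{1/2}},\tag{1}
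$$

where the second equality is the Cauchy–Schwarz inequality with its equality case.

**Lemma 2.1** *We always have $K\le|\mathcal X|\,\zeta(K)^2$. If $\mathcal X$ is a finite union of nondegenerate intervals, then $\zeta(K)=O(K)$. If $\mathcal X$ is an interval, then $\zeta(K)$ has exact order $K$.*

The last statement corrects Lemma B.1 of Kim (2006), which asserts that $\zeta(K)=O(\sqrt K)$. The proof there passes from the nonsingularity of each Gram matrix to an eigenvalue bound that is uniform in $K$. We obtain Kim's rate both with the actual $\zeta(K)$ and with $\sqrt K$ in its place.

### 2.1 The Uniform Rate

**Assumption 2.1** *(i) The observations are i.i.d. with density $f_0$ on $\mathcal X$. (ii) $f_0=(h^2+\epsilon_0)\psi$, where $h$ is $s\ge2$ times continuously differentiable on the smallest interval containing $\mathcal X$. (iii) $\mathcal X$ is an interval or, more generally, a compact set for which $\zeta(m)=O(m)$ as $m\to\infty$.*

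Parts (i) and (ii) are Kim's Assumption 2.2, with $s\ge2$ in place of $s\ge3$ and a constant absorbed into $h$. As in his Section 2.2, the smoothness is that of $h$. Every positive $C^s$ density on a compact interval satisfies (ii) once $\epsilon_0<\min f_0/\psi$, with $h=(f_0/\psi-\epsilon_0)^{1/2}$. We also allow $h$ to vanish or change sign. Part (ii) implies that $f_0$ is bounded above and away from zero.

Part (iii) makes the support condition explicit. Kim describes $\mathcal X$ only as compact, but he treats it as an interval (his footnote 8), and his Appendices C and E use $\zeta(K)=O(\sqrt K)$. Either property implies (iii). We make no claim for irregular compact sets that violate (iii).

**Theorem 2.1** *Let Assumption 2.1 hold, and let $K\to\infty$ with $K^3/n\to0$. Then*

$$
\|\widehat f-f_0\|_\infty=O_p\left(K\sqrt{K/n}\right)+O\left(K^{1-s}\right).\tag{2}
$$

*In particular, if $K\to\infty$ and $K=O(n^\alpha)$ with $\alpha<1/3$, then for every $\delta>0$,*

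$$
\|\widehat f-f_0\|_\infty=O\left(\zeta(K)^2\right)o_p\left(n^{-1/2+\alpha/2+\delta}\right)+O\left(\zeta(K)^2K^{-s/2}\right),\tag{3}
$$

*and (3) remains true with $K$ in place of $\zeta(K)^2$.*

Statement (3) is Kim's theorem. His further condition $\zeta(K)^2K/n\to0$ holds automatically here. For $K\asymp n^{1/(2s+1)}$, the bound (2) is $O_p(n^{-(s-1)/(2s+1)})$, which is faster than the rate $n^{-(s-2)/(2s+2)}$ that he reports. We do not claim that (2) is sharp.

### 2.2 Derivation of the Rate

Write $Pg=\int gf_0$, $P_ng=n^{-1}\sum_{i=1}^ng(x_i)$ and $\|g\|_2=(Pg^2)^{1/2}$. We need one lemma for the bias and one for the sampling error.

**Lemma 2.2** *Under Assumption 2.1(ii), there are nonrandom $f_K\in\mathcal F_K$ such that $b_K:=\|f_K/f_0-1\|_\infty=O(K^{-s})$.*

**Lemma 2.3** *Under Assumption 2.1(i), let $\mathcal G$ be a nonrandom $d$-dimensional linear space of functions on which $\|\cdot\|_2$ is a norm. There is a random variable $Z\ge0$ with $EZ^2\le d/n$ such that*

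$$
|(P_n-P)g|\le Z\|g\|_2\quad\text{for all }g\in\mathcal G\text{ simultaneously}.
$$

We also use the inequality

$$
\ln(1+y)\le y-y^2/4\qquad(-1<y\le1).\tag{4}
$$

It holds because the right side minus the left side vanishes at zero and has derivative $y(1-y)/(2+2y)$.

**Proof of Theorem 2.1.** Write $f_K=q\psi$, so that $q\in\Pi_{2K-1}$ and $\epsilon_0\le q\le C$ on $\mathcal X$. Apply Lemma 2.3 to the nonrandom space

$$
\mathcal G=\{r/q^2:\ r\in\Pi_{4K-3}\}.
$$

Its dimension is $4K-3$, so $Z=O_p(\sqrt{K/n})$ by Markov's inequality. Define

$$
u=\frac{\widehat f}{f_K}-1,\qquad t=\frac1{\max\{1,\|u\|_\infty\}},\qquad v=tu,\qquad g=v-\frac{v^2}4 .
$$

Then $-1<v\le1$ and $qv\in\Pi_{2K-1}$. Hence $|g|\le\frac54|v|$, and $g\in\mathcal G$ because $q^2g=q(qv)-(qv)^2/4$. Since $\widehat f$ and $f_K$ both integrate to one, $\int vf_K=0$, and so

$$
|Pv|=\left|P\left[v\,(1-f_K/f_0)\right]\right|\le b_K\|v\|_2.\tag{5}
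$$

Concavity of the logarithm and (4) give $t\ln(1+u)\le\ln(1+v)\le g$. The likelihood of $\widehat f$ is at least that of $f_K$. Therefore

$$
\begin{aligned}
0\le tP_n\ln(1+u)\le P_ng&=Pv+(P_n-P)g-\tfrac14\|v\|_2^2\\
&\le\left(b_K+\tfrac54Z\right)\|v\|_2-\tfrac14\|v\|_2^2,
\end{aligned}
$$

which yields

$$
\|v\|_2\le4b_K+5Z.\tag{6}
$$

Now apply (1) to the polynomial $qv$. The functions $q$, $\psi$ and $f_0$ are bounded above and away from zero uniformly in $K$, so

$$
\min\{1,\|u\|_\infty\}=\|v\|_\infty\le C\zeta(2K-1)\|v\|_2\le CK(Z+b_K).\tag{7}
$$

The right side is $O_p(K\sqrt{K/n})+O(K^{1-s})=o_p(1)$. With probability tending to one it is less than one, and then $u=v$. On that event,

$$
\|\widehat f-f_0\|_\infty\le\|f_K\|_\infty\|u\|_\infty+\|f_0\|_\infty b_K\le CK(Z+b_K).
$$

This proves (2).

Finally, if $K=O(n^\alpha)$ with $\alpha<1/3$, then $K^3/n\to0$ and $\sqrt{K/n}=o(n^{-1/2+\alpha/2+\delta})$. As $K^{-s}\le K^{-s/2}$, (2) gives (3) with $K$ in place of $\zeta(K)^2$. The inequality $K\le|\mathcal X|\zeta(K)^2$ then gives (3) itself. ∎

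## 3 A Consequence for Comparing Two Densities

Following Robinson (1991), Kim (2006) tests the equality of two densities using weighted averages of their estimated logarithms. The null distribution of his statistic requires the estimation error in these averages to be $o_p(n^{-1/2})$. The proof above also gives a short derivation of this requirement.

**Corollary 3.1** *Let Assumption 2.1 hold, with $K\to\infty$ and $K^3/n\to0$. Let $z_1,\dots,z_m$ be i.i.d. with density $f_0$, where $n=O(m)$. They may depend on $x_1,\dots,x_n$ in any way. Then*

$$
\frac1m\sum_{i=1}^m\ln\frac{\widehat f(z_i)}{f_0(z_i)}=O_p\left(K/n+K^{-2s}\right).
$$

**Proof.** Let $\widetilde P$ denote the average over the $z_i$, and let $\widetilde Z=O_p(\sqrt{K/n})$ be the variable that Lemma 2.3 gives for this sample and the space $\mathcal G$. We use $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$.

By (7), with probability tending to one, $u=v$ and $\|u\|_\infty\le1/2$. Both $u$ and $u^2$ belong to $\mathcal G$, so on this event (5) and (6) give

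$$
|\widetilde P\ln(1+u)|\le|\widetilde Pu|+\widetilde Pu^2\le\left(b_K+2\widetilde Z+\|u\|_2\right)\|u\|_2=O_p(K/n+b_K^2).
$$

The function $w=f_K/f_0-1$ is nonrandom, with $Pw=0$ and $|w|\le b_K$. For large $n$, Chebyshev's inequality gives

$$
|\widetilde P\ln(1+w)|\le|\widetilde Pw|+b_K^2=O_p(b_K/\sqrt m)+b_K^2=O_p(1/n+b_K^2).
$$

Since $\widehat f/f_0=(1+u)(1+w)$, adding the two bounds completes the proof. ∎

Under the null hypothesis, the corollary applies to the odd-numbered and to the even-numbered observations of either sample. Kim's trimming thresholds tend to zero, so they eventually remove no observation, because every member of $\mathcal F_K$ is at least $\epsilon_0\min\psi$. Under Assumption 2.1, his negligibility condition (25) therefore holds whenever $K\asymp n^\alpha$ with $1/(4s)<\alpha<1/3$. His Lemma 3.2 requires, among other conditions, $1/(2s)\le\alpha<1/4$.

## 4 Conclusion

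For a smooth density of SNP form on a compact interval, Kim's uniform rate follows from a single likelihood comparison. Shrinking the likelihood ratio removes the need to prove consistency first, and the shrunken density need not belong to the sieve. The quadratic bound on the logarithm then reduces the sampling error to a variance calculation in dimension $4K-3$. The argument does not settle whether the estimator attains the faster uniform rate that Stone (1990) obtains for log-splines.

## Appendix

### A Proof of Lemma 2.1

Orthonormality gives $K=\int W^K(x)'W^K(x)\,dx\le|\mathcal X|\zeta(K)^2$.

The Legendre polynomials $L_j$ are orthogonal on $[-1,1]$, where they satisfy $\int_{-1}^1L_j^2=2/(2j+1)$ and $|L_j|\le L_j(1)=1$ (Szegő (1975)). Transfer them affinely to a compact interval $I$. The functions $\sqrt{(2j+1)/|I|}\,L_j$, $0\le j<K$, are then an orthonormal basis of $\Pi_K$ in $L_2(I,dx)$. By the Cauchy–Schwarz inequality and its equality case,

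$$
\sup_{0\ne p\in\Pi_K}\frac{\max_Ip^2}{\int_Ip^2}=\max_{x\in I}\sum_{j=0}^{K-1}\frac{2j+1}{|I|}L_j(x)^2=\frac{K^2}{|I|}.
$$

Since $\psi$ is bounded above and away from zero, (1) shows that $\zeta(K)\asymp K$ when $\mathcal X=I$. For a finite union of intervals, apply the upper bound on each of them. ∎

### B Proof of Lemma 2.2

Jackson's theorem states that if $h$ is $s$ times continuously differentiable on a compact interval, then there are $p_K\in\Pi_K$ with $\max|p_K-h|=O(K^{-s})$ on that interval (Lorentz (1986)).

Because $f_0$ and $\psi$ are densities, $\int h^2\psi=1-\epsilon_0$. The triangle inequality in $L_2(\psi)$ gives $(\int p_K^2\psi)^{1/2}=\sqrt{1-\epsilon_0}+O(K^{-s})$. For large $K$ we can therefore multiply $p_K$ by a factor $1+O(K^{-s})$ to make $\int p_K^2\psi=1-\epsilon_0$, while keeping $\|p_K-h\|_\infty=O(K^{-s})$. Then $f_K=(p_K^2+\epsilon_0)\psi$ belongs to $\mathcal F_K$, and

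$$
b_K\le\|p_K-h\|_\infty\|p_K+h\|_\infty/\epsilon_0=O(K^{-s}).
$$

For the finitely many remaining $K$, take any $f_K\in\mathcal F_K$. ∎

### C Proof of Lemma 2.3

Let $e_1,\dots,e_d$ be a basis of $\mathcal G$ that is orthonormal for $\|\cdot\|_2$, and put $Z^2=\sum_j\left((P_n-P)e_j\right)^2$. For $g=\sum_ja_je_j$, the Cauchy–Schwarz inequality gives $|(P_n-P)g|\le Z(\sum_ja_j^2)^{1/2}=Z\|g\|_2$. By independence,

$$
EZ^2=\frac1n\sum_{j=1}^d\operatorname{Var}\,e_j(x_1)\le\frac dn.\qquad∎
$$
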